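\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title{\textbf{Lie Brackets in Place of Positivity: Optimal Inference on
Multivariate Dose-Response Surfaces With Nonadditive Effects}}
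\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal inference with continuous treatments usually assumes that every dose can occur at every covariate value. With several treatments this positivity condition can fail completely, because the doses available to an individual may lie on a single curve. In this paper, we show that the convergence rates of a randomized trial remain attainable in such designs. We allow effects to vary nonparametrically with the outcome level, and we replace positivity by an accessibility condition from control theory. We construct confidence sets that are valid in finite samples under every design and use no propensity score or support estimate. Under accessibility, they attain the minimax uniform rates for the dose-response surface and its gradient. For smooth assignment mechanisms we obtain a local dichotomy. At a generic point, either a Lie bracket condition holds and the randomized-trial rates are attained, or the derivative effect is unidentified even under additive confounding. In particular, one scalar source of exogenous variation generically suffices for any number of treatments.
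\end{abstract}

\section{Introduction}

This paper studies inference on the dose-response surface $m(t)=\E[Y(t)]$ of a vector $T\in\R^k$ of continuous treatments, and on its derivative effect $\theta(t)=\nabla m(t)$, when positivity fails. Here $Y(t)$ is the potential outcome at dose $t$, and treatment is unconfounded given covariates $S\in\R^d$. Positivity asks the conditional density of $T$ given $S$ to be bounded below at all doses. We let this density vanish on most of the dose space, or fail to exist.

\citet{ZC} showed how to proceed for a scalar treatment under the additive model $Y(t)=\bar m(t)+\eta(S)+\epsilon$. One differentiates in $t$ within the covariate strata that can receive dose $t$, averages over these strata, and integrates. This strategy meets two obstacles. First, when effects are heterogeneous, the strata found at dose $t$ need not have the derivative effect of the population. Second, with several treatments there may be no gradient to average.

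To see the second obstacle, think of $k$ pollutants whose concentrations are determined by the covariates and a single weather shock. Each stratum then reveals a derivative in one direction only, and pooling the strata need not supply the other directions. In Example~\ref{ex:contact}, every direction available at a dose $t\in\R^3$ lies in the plane spanned by $X_1=\partial_1$ and $X_2=\partial_2+t_1\partial_3$. The missing derivative is the commutator
\[
\partial_3m=X_1X_2m-X_2X_1m ,
\]
which suggests that it can be learned only as slowly as a second derivative.

We prove that neither obstacle changes the rates of convergence, as long as effects are modified by the covariates only through the outcome level and the design satisfies a connectivity condition. For responses of smoothness $\gamma>1$, we estimate $m$ and $\theta$ uniformly at the rates
\begin{equation}\label{eq:rate}
\epsilon_n=\Big(\frac{\log n}{n}\Big)^{\frac{\gamma}{2\gamma+k}}
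\qquad\text{and}\qquad \epsilon_n^{1-1/\gamma}.
\end{equation}
These are the minimax rates of an experiment that randomizes all $k$ treatments \citep{Stone}. They do not depend on how many commutators are needed to reach a direction.

\subsection{Contributions and Outline of the Paper}

{\bf 1. Identification:} In Section~\ref{sec:frame} we state a nonseparable outcome model that contains additive confounding. We then introduce accessibility, which asks that doses be connected through chains of covariate strata.

{\bf 2. Finite-Sample Inference:} In Section~\ref{sec:construct} we build simultaneous confidence sets for the response curves of all individuals. Their coverage requires no condition on the distribution of $(T,S)$ (Theorem~\ref{thm:cover}).

{\bf 3. Optimal Rates:} Our main result, Theorem~\ref{thm:main}, shows that under accessibility these sets yield the rates \eqref{eq:rate}. The design is unknown. The outcome distribution needs $\beta>d\gamma/(2\gamma+k)$ derivatives in the covariates, so $\beta\ge d/2$ is always enough.

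{\bf 4. A Geometric Criterion:} In Section~\ref{sec:lie} we show that H\"ormander's bracket condition implies accessibility. Locally and at generic points, it is also necessary for identification (Theorem~\ref{thm:lie}).

\subsection{Other Related Works}

The closest works are \citet{ZC} and \citet{ZCG}. The latter weakens additivity to the requirement that the individuals treated at $t$ have the average derivative effect of the population. That requirement and our outcome model are not nested. Both papers consider one treatment with a conditional density. For several treatments, \citet{AZ} discuss the lack of positivity, and recent responses change the estimand \citep{Huang} or give partial identification \citep{Ext}. Oracle rates in additive regression are known under a condition on the angle between the component spaces \citep{Wahl}. \citet{CXY} treat finite additive arrays with arbitrary sampling patterns by network flows.

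Our outcome model is a structural nested distribution model in the sense of Robins, with an unspecified transformation that does not involve the covariates; see \citet{VJ} and \citet{Lok}. Our tests follow the logic of g-estimation. Chains of quantile transformations were used for identification with instruments by \citet{DF} and \citet{Torg}. The confidence sets combine multiscale tests \citep{DJ,DKM}, bias-corrected matching \citep{AI} and worst-case bias bounds \citep{AK}.

The bracket condition in the form we use comes from the theory of Radon transforms \citep{CNSW}. Deriving mixing from controllability is standard for Markov processes \citep{MT,BH}, and one step of our proof uses an inequality of the type introduced by \citet{DoF}. Our contribution is the optimal statistical theory built on these ideas. We know of no earlier rate-optimal result for this outcome model without positivity, or for dose-response surfaces under singular assignment.

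\subsection{Notations}

Doses lie in $\Omega=[0,1]^k$ and covariates in $[0,1]^d$. The \emph{design} is the law $\P_{T,S}$ of $(T,S)$. A \emph{box} is a product of nondegenerate compact intervals, and it is \emph{dyadic} if its endpoints are dyadic rationals. The \emph{$r$-window} of $s$ is $s+[-r,r]^d$. We write $\|\cdot\|_{\cT}$ for the supremum norm on a set $\cT$, $\|\cdot\|_{\rm op}$ for the spectral norm, and $\|\cdot\|_{C^\gamma}$ for the usual H\"older norm with $\lceil\gamma\rceil-1$ derivatives. Positive constants $c,C$ may change from line to line.

\section{Basic Framework and Identification Without Positivity}\label{sec:frame}

We observe i.i.d.\ copies $(Y_i,T_i,S_i)$, $i=1,\dots,n$. Let $F(y|t,s)=\P(Y(t)\le y\mid S=s)$ for all $t\in\Omega$ and $s\in[0,1]^d$.

\begin{assump}[Basic identification conditions]\label{as:id}\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item (Consistency and ignorability) $Y(t)$ is independent of $T$ given $S$, and $F(\cdot|T,S)$ is the conditional distribution function of $Y$ given $(T,S)$.
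\item (Common outcome range) $F(y|t,s)$ is continuous in $(t,y)$. It has a density $p(y|t,s)$ that is positive on a known closed interval $\cY\subseteq\R$ and zero elsewhere.
\item (Common response curves) Through every $(t_0,y_0)\in\Omega\times\cY$ passes the graph of a function $g=g_{t_0,y_0}:\Omega\to\cY$ such that $F(g(t)|t,s)$ does not depend on $t$, for every $s$.
\end{enumerate}
\end{assump}

We call these functions \emph{response curves}, also when $k>1$. By (b) they are unique and do not cross. Condition (c) holds whenever $Y(t)=G(t,U)$ with $G$ strictly increasing in a scalar $U$, whatever the dependence of $U$ on $S$. It therefore covers additive models and models with an unknown link. A simple nonadditive case is $Y(t)=U+\frac t2\tanh U$ with $U=S+\epsilon$. There the derivative effect of the population is constant, while that of the individuals treated at $t$ is $\frac12\E[\tanh U\mid T=t]$.

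\begin{remark}
Individuals need not keep their ranks. Suppose that $\cY=\R$, that $F$ is $C^1$ in $(t,y)$ with $\partial_yF>0$, and that the paths $Y(\cdot)$ are $C^1$ with uniformly bounded gradients. Then (c) follows from
\[
\E[\nabla Y(t)\mid Y(t),S]=v(t,Y(t))
\]
with $v$ Lipschitz. Indeed, differentiating $\E[\varphi(Y(t))\mid S=s]$ for test functions $\varphi$ gives $\nabla_tF=-v\,\partial_yF$, as in \citet{HM}. The conditional quantiles of all strata thus solve the same equation $\nabla g=v(t,g)$, whose solutions are unique.
\end{remark}

Fix a target region $\cT\subseteq\Omega$ that is a finite union of boxes and has $\P(T\in\cT)>0$. Our estimands are
\[
m(t)=\E[Y(t)\mid T\in\cT]\quad\text{and}\quad\theta(t)=\nabla m(t),\qquad t\in\cT .
\]
For $\cT=\Omega$ these are the usual ones. A smaller $\cT$ lets us leave out the edge of the dose distribution. Given $(T,S)$, the variable $F(Y|T,S)$ is uniform, so $g_{T,Y}(t)$ has distribution $F(\cdot|t,S)$. Hence
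\begin{equation}\label{eq:m}
m(t)=\E[g_{T,Y}(t)\mid T\in\cT].
\end{equation}
We label each response curve by its value at dose $0$, writing $H(t,y)=g_{t,y}(0)$ and $U=H(T,Y)$.

Call a function $f$ \emph{conserved} if $f(T)=\eta(S)$ almost surely for some $\eta$. If $f$ and $\eta$ are smooth, the additive models
\begin{equation}\label{eq:two}
Y(t)=\epsilon\qquad\text{and}\qquad Y(t)=c\{f(t)-\eta(S)\}+\epsilon,\qquad\epsilon\sim\mathcal N(0,1),
\end{equation}
generate the same data, yet their derivative effects are $0$ and $c\nabla f$. Conserved functions are the only obstacle to identification, as in the measurable separability condition of \citet{FHMV}.

\begin{proposition}[Identification]\label{prop:id}
If every continuous conserved function is constant on $\cT$, then $m$ is identified on $\cT$ under Assumption~\ref{as:id}.
\end{proposition}

\begin{proof}
Let $\tilde g$ be a response curve of a second model $\tilde F$ with the same observed law, and set $f(t)=H(t,\tilde g(t))$. Almost surely, $F(f(T)|0,S)=F(\tilde g(T)|T,S)=\tilde F(\tilde g(0)|0,S)$. Thus the continuous function $f$ is conserved, and so it is constant on $\cT$. The two models therefore have the same response curves on $\cT$, and \eqref{eq:m} applies.
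\end{proof}

\subsection{Accessible Designs}

Proposition~\ref{prop:id} gives no rate. To obtain one, we move from a dose to a stratum that can receive it, then to another dose of that stratum, and so on. Below, $\xi$ and $\xi'$ range over Euclidean spaces of any dimension, possibly zero.

\begin{definition}\label{def:link}
A \emph{forward link} from $t$ to $s$ is a $C^1$ map $\sigma(x,\xi)$, defined near $(t,0)$, with $\sigma(t,0)=s$. We require the image of Lebesgue measure under $(x,\xi)\mapsto(x,\sigma(x,\xi))$, $x\in\Omega$, to be at most a constant multiple of $\P_{T,S}$.

A \emph{backward link} from $s$ to $t$ is a $C^1$ map $\tau(w,\xi')$, defined near $(s,0)$, with $\tau(s,0)=t$. We require the same bound for the image of Lebesgue measure under $(w,\xi')\mapsto(\tau(w,\xi'),w)$.

A \emph{chain} from $t_0$ to $t_N$ is a sequence $t_0,s_1,t_1,\dots,s_N,t_N$ with links $\sigma_j$ from $t_{j-1}$ to $s_j$ and $\tau_j$ from $s_j$ to $t_j$. Put $x_0=t_0$ and $x_j=\tau_j(\sigma_j(x_{j-1},\xi_j),\xi_j')$. The chain is \emph{regular} if the derivative of $x_N$ with respect to $(\xi_j,\xi'_j)_{j\le N}$ has rank $k$ at zero.

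The region $\cT$ is \emph{accessible} if it has an interior point $t^*$ such that every $t\in\cT$ has a regular chain to $t^*$.
\end{definition}

For example, suppose that each $t\in\Omega$ has a relative neighborhood $O$, and an open set $O'$ of covariates, such that $(T,S)$ has a density bounded below on $O\times O'$. Links of the form $s+\xi$ and $t+\xi'$ then show that $\Omega$ is accessible. This covers designs supported on a band. In general, a single link may move the dose in one direction only, and full rank is required just of the whole chain.

\section{Nonparametric Inference on $m(t)$ and $\theta(t)$ Without Positivity}

\subsection{Confidence Sets for the Response Curves}\label{sec:construct}

Fix $\gamma>1$, $\beta>0$ and $L\ge1$, and let
\[
\mathcal G=\{g:\Omega\to\cY:\ \|\nabla g\|_{C^{\gamma-1}}\le L\},\qquad
\mathcal H=\{\eta:[0,1]^d\to\R:\ \|\eta\|_{C^\beta}\le L\}.
\]

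\begin{assump}[Smoothness]\label{as:smooth}
All response curves belong to $\mathcal G$, and any two of them satisfy $|\nabla g_1-\nabla g_2|\le L|g_1-g_2|$ pointwise. For every $u\in\cY$, the function $s\mapsto F(u|0,s)$ belongs to $\mathcal H$.
\end{assump}

Within a stratum, the chance of falling below a response curve is the same at all doses. We test this property at all locations and scales.

$\bullet$ {\bf Probes and donors:} Split the indices into halves $I_1$ and $I_2$. Take boxes $Q,B'\subseteq\Omega$ and $D\subseteq[0,1]^d$ whose endpoints are multiples of $2^{-\lceil\log_2n\rceil}$. The \emph{probes} are the $i\in I_1$ with $T_i\in Q$ and $S_i\in D$. The \emph{donors} are the $j\in I_2$ with $T_j\in B'$.

$\bullet$ {\bf Matching weights:} Fix $a\in(0,1/2)$ and set $r=n^{-(1-a)/d}$ and $\bar r=n^{-(1-2a)/d}$. For a probe $i$, let $(\bar W_{ij})_j$ be the uniform probability vector on the donors in the $r$-window of $S_i$. Consider the vectors supported on the donors in the $\bar r$-window that satisfy $\sum_jW_{ij}\psi(S_j)=\psi(S_i)$ for all polynomials $\psi$ of degree less than $\beta$. Let $(W_{ij})_j$ be the one nearest to $(\bar W_{ij})_j$ in Euclidean norm.

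$\bullet$ {\bf Contrasts:} Define $\chi\in\R^n$ by $\chi_i=1$ for probes, $\chi_j=-\sum_iW_{ij}$ for donors, and zero otherwise. If the weights do not exist for some probe, set $\chi=0$. Let $\mathcal X$ collect these contrasts over all $(Q,D,B')$, so that $|\mathcal X|\le(2n+1)^{4k+2d}$.

For a level $\alpha$, call $\tilde g$ \emph{balanced} if, for every $\chi\in\mathcal X$,
\begin{equation}\label{eq:test}
\Big|\sum_{l=1}^n\chi_l\one\{Y_l\le\tilde g(T_l)\}\Big|\le\Delta(\chi):=
\|\chi\|_2\Big(4+\sqrt{\tfrac12\log(|\mathcal X|/\alpha)}\Big)
+\sup_{\eta\in\mathcal H}\Big|\sum_{l=1}^n\chi_l\eta(S_l)\Big| .
\end{equation}
The confidence set for $g_{t_0,y_0}$ is
\[
\hat{\mathcal C}(t_0,y_0)=\{\tilde g\in\mathcal G:\ \tilde g(t_0)=y_0\text{ and }\tilde g\text{ is balanced}\}.
\]

\begin{theorem}[Finite-sample coverage]\label{thm:cover}
Let Assumptions~\ref{as:id} and \ref{as:smooth} hold. For every design and every $n\ge2$, with probability at least $1-\alpha$, we have $g_{t_0,y_0}\in\hat{\mathcal C}(t_0,y_0)$ for all $(t_0,y_0)\in\Omega\times\cY$.
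\end{theorem}

The proof is in Appendix~\ref{app:cover}. Following \eqref{eq:m}, let $n_\cT=\#\{i:T_i\in\cT\}$ and
\[
\hat{\mathcal A}=\Big\{\frac1{n_\cT}\sum_{i:T_i\in\cT}\tilde g_i:\ \tilde g_i\in\hat{\mathcal C}(T_i,Y_i)\Big\}.
\]
Our estimators are any $\hat m\in\hat{\mathcal A}$ and $\hat\theta=\nabla\hat m$, with $\hat m=0$ if the set is empty. Our confidence bands are the pointwise ranges of the members of $\hat{\mathcal A}$ and of their gradients, widened by $n^{-1/2}\log n$.

\subsection{Asymptotic Theory}

\begin{assump}[Outcome tails]\label{as:tail}
There is a measurable $\lambda:\cY\to(0,1]$ with $\sup_y|y|^j\lambda(y)<\infty$ for all $j\ge1$, and there are constants $C_\varepsilon$ for $\varepsilon\in(0,1)$, such that
\[
\lambda(y)\le p(y'|t,s)\le C_\varepsilon\lambda(y)^{1-\varepsilon}
\]
for all $t,s$ and all $y,y'\in\cY$ with $|y-y'|\le R:=2L\sqrt k+1$.
\end{assump}

This holds for bounded outcomes with densities bounded above and below. It also holds for Gaussian or logistic errors added to a bounded regression function.

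\begin{assump}[Design]\label{as:design}
The marginal densities of $T$ and $S$ are at most $L$, and $\cT$ is accessible.
\end{assump}

\begin{theorem}[Randomized-trial rates without positivity]\label{thm:main}
Let Assumptions~\ref{as:id}--\ref{as:design} hold with $\beta/d>\gamma/(2\gamma+k)$. Choose $a$ so that $(1-2a)\beta/d>\gamma/(2\gamma+k)$, and let $\alpha\ge1/n$.
\begin{enumerate}[label=(\alph*)]
\item There are $C,\kappa>0$ such that, with probability at least $1-C/n$,
\[
\|\tilde g-g_{t_0,y_0}\|_{\cT}\le C\,\epsilon_n\,\lambda(y_0)^{\kappa-1}
\quad\text{for all }(t_0,y_0)\in\cT\times\cY\text{ and }\tilde g\in\hat{\mathcal C}(t_0,y_0).
\]
\item The bands cover $m$ and $\theta$ throughout $\cT$ with probability at least $1-\alpha-o(1)$, and their widths are $O_P(\epsilon_n)$ and $O_P(\epsilon_n^{1-1/\gamma})$. With $\alpha=1/n$,
\[
\|\hat m-m\|_{\cT}=O_P(\epsilon_n),\qquad\|\hat\theta-\theta\|_{\cT}=O_P(\epsilon_n^{1-1/\gamma}).
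\]
\item For any design in which $T$ has a bounded density, and any estimators, the worst-case probabilities of $\|\hat m-m\|_\cT\ge c\epsilon_n$ and of $\|\hat\theta-\theta\|_\cT\ge c\epsilon_n^{1-1/\gamma}$ stay bounded away from zero. This already holds in the unconfounded submodel $Y(t)=m(t)+\mathcal N(0,1)$.
\end{enumerate}
Parts (a) and (b) are uniform over the outcome laws that satisfy the assumptions with given $\gamma,\beta,L,\lambda$ and $(C_\varepsilon)$. They are also uniform over the designs that have marginal densities at most $L$ and are bounded below by a fixed positive multiple of one accessible design.
\end{theorem}

The proof is in Appendix~\ref{app:main}. We represent a balanced curve $\tilde g$ by $f(t)=H(t,\tilde g(t))$, which is constant exactly when $\tilde g$ is a response curve. The tests force a maximum principle: if $f$ is nearly maximal on a small cube, it is nearly maximal at most of the donors whose outcomes lie near that level. Repeating this along chains spreads the maximum over most of a ball of fixed size. The same holds for the minimum, so $f$ is nearly constant. A bounded number of repetitions is enough, which explains why the geometry affects only the constants.

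Two points need care. Negative weights would destroy the maximum principle, and the two radii $r\ll\bar r$ keep them negligible. Also, a small cube may have too few informative donors for a law of large numbers that is uniform in $f$. We use a spectral bound on the random donor graph instead.

\section{A Lie Bracket Criterion}\label{sec:lie}

Suppose now that $T=\Gamma(S,E)$ for a vector $E$ of $\ell$ shocks. Assume that $(S,E)$ takes values in a connected open set $\cM\subset\R^{d+\ell}$, with a density bounded above and below on compact subsets. Assume that $\Gamma$ is $C^\infty$ and that its derivative in $(s,e)$ has rank $k$. Neither $\Gamma$ nor $E$ is used by our procedure.

Let $\mathcal V$ consist of the smooth vector fields $X$ on $\cM$ that preserve the covariates ($Xs=0$) or preserve the dose ($X\Gamma=0$). Let $\cL(z)$ be the span at $z\in\cM$ of these fields and their iterated Lie brackets. Call $z$ \emph{generic} if $\dim\cL$ is constant near $z$. Generic points form an open dense set, since $\dim\cL$ is lower semicontinuous and takes finitely many values.

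\begin{theorem}[Bracket dichotomy]\label{thm:lie}\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item If $\dim\cL=d+\ell$ on $\cM$, then every finite union of boxes $\cT\subset\Gamma(\cM)$ is accessible.
\item Let $z$ be generic, and restrict the law of $(S,E)$ to a sufficiently small open ball around $z$. If $\dim\cL(z)=d+\ell$, then Assumption~\ref{as:design} holds for a box around $\Gamma(z)$, so Theorem~\ref{thm:main} applies. Otherwise $\theta(\Gamma(z))$ is not identified, even in the smooth additive model with Gaussian errors.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lie}. Thus, near a generic point, no design leads to a rate between that of a randomized trial and complete failure. The first case is the typical one.

\begin{corollary}[One shock suffices]\label{cor:one}
Let $\ell=1$ and $d\ge k$. The bracket condition holds at $z$ unless the derivatives of $\Gamma$ at $z$ up to order $k$ lie in a proper algebraic set.
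\end{corollary}

\begin{proof}
Let $s'=(s_1,\dots,s_k)$. We may assume that $\partial_{s'}\Gamma$ is invertible, and we put $w=(\partial_{s'}\Gamma)^{-1}\partial_e\Gamma$. Near $z$, the fields $\partial_e$ and $\partial_e-w\cdot\partial_{s'}$ lie in $\mathcal V$ and generate $(\partial_e^jw)\cdot\partial_{s'}$ for all $j\ge0$. These span the $s'$ directions if $\det(w,\partial_ew,\dots,\partial_e^{k-1}w)\ne0$. Each remaining $\partial_{s_l}$ differs from a dose-preserving field by an $s'$ direction. The determinant is a rational function of the derivatives of $\Gamma$, and it is nonzero for $\Gamma=s'+(e,e^2,\dots,e^k)$.
\end{proof}

In the examples, variables are understood to be rescaled into the unit cubes.

\begin{example}[Additive shocks]
Let $T=\varphi(S)+\psi(E)$, where $\varphi$ has rank $k$, $\psi$ is real analytic and $\cM$ is a product. If $\psi$ is not confined to an affine hyperplane, its derivatives span $\R^k$ at every point. Taking $s'=\varphi(s)$ as local coordinates, the computation above gives the bracket condition everywhere. Otherwise a nonzero linear function of $T$ is conserved. Here the criterion is that $\mathrm{Var}(T|S)$ be nonsingular, which extends Assumption~1(c) of \citet{ZC}.
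\end{example}

\begin{example}[Nonsingular variance is not sufficient]
For $T=(S\cos E,S\sin E)$ with $S>0$, the matrix $\mathrm{Var}(T|S)$ is nonsingular, but $|T|^2$ is conserved.
\end{example}

\begin{example}[A direction in which nobody moves]\label{ex:contact}
Let $d=4$, $\ell=1$ and
\[
T=\big(S_1+E,\ S_2+S_4E,\ S_3+S_1S_4E+S_4E^2/2\big).
\]
The matrix $\mathrm{Var}(T|S)$ is singular. The shock moves the dose along $X_1+S_4X_2$, with $X_1,X_2$ as in the introduction. In the coordinates $(t,s_4,e)$, the family $\mathcal V$ contains $\partial_{s_4}$, $\partial_e$ and $\partial_e+X_1+s_4X_2$. These generate $X_2$, $X_1$ and $[X_1,X_2]=\partial_3$. Hence $\partial_3m$ is estimated at the optimal rate of a first derivative.
\end{example}

\section{Discussion}

We have shown that chains of partially overlapping strata can replace positivity at no cost in rate, for multivariate doses and nonadditive effects. The extrapolation rests on Assumption~\ref{as:id}(c), and the method is not robust to its failure. That assumption cannot be verified off the support of the design, although an empty confidence set rejects the model at level $\alpha$. Three questions remain open.

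{\bf 1. Computation:} Optimizing over $\hat{\mathcal C}(t_0,y_0)$ involves the $n$ binary indicators in \eqref{eq:test} together with convex constraints. We do not give a polynomial-time algorithm.

{\bf 2. Weak exogenous variation:} Our constants grow with the lengths of the chains. Sharp rates are not determined here when the shocks shrink with $n$, or at nongeneric points where the bracket condition fails.

{\bf 3. Rougher confounding:} We do not show that the condition on $\beta$ is necessary. Smoothness of the design might be traded against it, as in doubly robust estimation.

\appendix

\section{Proof of Theorem~\ref{thm:cover}}\label{app:cover}

Condition on all $(T_l,S_l)$. This fixes $\mathcal X$, and the labels $U_l$ are independent with distributions $F(\cdot|0,S_l)$. For the response curve $g$ with label $u$, we have $\one\{Y_l\le g(T_l)\}=\one\{U_l\le u\}$. Put
\[
Z_\chi=\sup_u\Big|\sum_l\chi_l\big[\one\{U_l\le u\}-F(u|0,S_l)\big]\Big| .
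\]
By symmetrization, $\E Z_\chi$ is at most twice the expected largest absolute partial sum of the $\chi_l$, taken with independent random signs in the order of the $U_l$. Doob's inequality gives $\E Z_\chi\le4\|\chi\|_2$. The bounded differences inequality then gives $\P\{Z_\chi>(4+x)\|\chi\|_2\}\le e^{-2x^2}$. Take a union bound over $\mathcal X$ and use $F(u|0,\cdot)\in\mathcal H$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Throughout, $n$ is large. The confidence sets shrink as $\alpha$ grows, so it suffices to prove (a) for $\alpha=1/n$.

\subsection{A Finite System of Chains}

\begin{lemma}\label{lem:chains}
If $\cT$ is accessible, there are a dyadic box $B^*\subseteq\cT$, a ball $O^*\subset B^*$ and finitely many chains with the following properties. Each chain has a number $\rho>0$, dyadic boxes $B_0,\dots,B_N=B^*$ in $\Omega$, and dyadic covariate boxes $D_j\subset\operatorname{int}D_j^+$.
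\begin{enumerate}[label=(\roman*),nosep]
\item The initial boxes $B_0$ cover $\cT$.
\item For link parameters with coordinates in $[-\rho,\rho]$, the map $\sigma_j$ is defined on $B_{j-1}$ with values in $D_j$, and $\tau_j$ is defined on $D_j^+$ with values in $B_j$.
\item Let $x_0\in B_0$, let $\zeta_1,\dots,\zeta_N\in\R^d$ be sufficiently small, and let
\begin{equation}\label{eq:walk}
x_j=\tau_j\big(\sigma_j(x_{j-1},\xi_j)+\zeta_j,\ \xi_j'\big),
\end{equation}
where all coordinates of the $\xi_j,\xi'_j$ are independent and uniform on $[-\rho,\rho]$. Then $x_N$ has a density that is at most $C$ everywhere and at least $c$ on $O^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $B^*$ with $t^*$ in its interior. Fix $t\in\cT$ and a regular chain from $t$ to $t^*$. Backward links take values in $\Omega$, since their graphs lie in the support of the design. Going backward from $B_N=B^*$, continuity therefore gives $\rho$ and boxes satisfying (ii), with $D_j$ a neighborhood of $s_j$ and $B_j$ a neighborhood of $t_j$ in $\Omega$.

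Let $\xi$ collect all link parameters. Select $k$ of its coordinates for which the Jacobian of $x_N$ is nonsingular, and let $\xi^-$ denote the others. By the inverse function theorem, $(x_0,\zeta,\xi)\mapsto(x_0,\zeta,x_N,\xi^-)$ is a $C^1$ diffeomorphism near $(t,0,0)$, with Jacobian determinant bounded above and below in absolute value. Shrink $\rho$ and the ranges of $x_0$ and $\zeta$ so as to stay in this neighborhood. A change of variables gives the upper bound in (iii).

The image contains a product neighborhood of $(t,0,t^*,0)$. After shrinking $B_0$ and the range of $\zeta$ again, this gives the lower bound on a ball about $t^*$. Finally, take a finite subcover of $\cT$ and the smallest of the corresponding balls.
\end{proof}

Let $\bar N$ be the greatest length of these chains, and let $\cK$ be the union of all their dose boxes. A \emph{step} is a triple $(B,D,B')=(B_{j-1},D_j,B_j)$, together with $D^+,\sigma,\tau$. A \emph{cell} is a cube of the grid with mesh $b$. Here $b\ge1/n$ is a power of two that is small enough for every $B_j$ to be a union of cells. A \emph{grid interval} is a closed interval with endpoints in $n^{-1}\mathbb Z\cap[-n,n]$.

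For a step, let $\mu_1$ be the image of $dx\otimes\mathrm{Unif}(d\xi)$, $x\in B$, under $(x,\xi)\mapsto(x,\sigma(x,\xi))$. Let $\mu_2$ be the image of $dw\otimes\mathrm{Unif}(d\xi')$, $w\in D^+$, under $(w,\xi')\mapsto(\tau(w,\xi'),w)$. By Definition~\ref{def:link}, they have bounded densities $\phi_1,\phi_2$ with respect to $\P_{T,S}$, which vanish outside $B\times D$ and $B'\times D^+$. The design enters the proof only through these links, these bounds and $L$. This gives the stated uniformity.

\subsection{Three Concentration Bounds}

There are polynomially many steps, meshes, cells and grid intervals. By union bounds, the estimates of this subsection hold for all of them with probability at least $1-C/n$. For a step and a cell $Q\subset B$, we use the contrast $\chi$ of $(Q,D,B')$. Let $n_Q$ be its number of probes, and put
\[
\omega_j=\sum_i\bar W_{ij}\ge0,\qquad\omega_j'=\sum_i(W_{ij}-\bar W_{ij}).
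\]

$\bullet$ {\bf Counts.} Products of intervals in $(t,s,u)$ form a VC class. The relative deviation inequality \citep[Theorem~5.1]{BBL} gives, for all such sets $\mathcal R$ and $h=1,2$,
\begin{equation}\label{eq:counts}
\tfrac12|I_h|\P(\mathcal R)-C\log n\le\#\{l\in I_h:(T_l,S_l,U_l)\in\mathcal R\}\le2|I_h|\P(\mathcal R)+C\log n .
\end{equation}
Hence every $r$-window contains at most $Cnr^d$ units, and every $\bar r$-window at most $Cn\bar r^d$. Since $\mu_2\le C\P_{T,S}$, every $r$-window inside $D^+$ contains at least $cnr^d$ donors.

Let $z_{ij}$ be the vector of monomials of degree less than $\beta$ evaluated at $(S_j-S_i)/\bar r$, and let $z_0$ be its value at the origin. Let $\Sigma_i=\sum_jz_{ij}z_{ij}^\top$, summed over the donors in the $\bar r$-window of probe $i$. Pack this window with a regular grid of $r$-windows and compare with a Riemann sum. This shows that $\Sigma_i$ has smallest eigenvalue at least $cn\bar r^d$. For donors in the $\bar r$-window, it follows that
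\[
|W_{ij}-\bar W_{ij}|=\Big|z_{ij}^\top\Sigma_i^{-1}\Big(z_0-\sum_l\bar W_{il}z_{il}\Big)\Big|\le\frac{C\,r/\bar r}{n\bar r^d}.
\]
Summing over the window counts gives
\begin{equation}\label{eq:weights}
\max_j(\omega_j+|\omega'_j|)\le C,\qquad\sum_j\omega_j=n_Q,\qquad\sum_j|\omega_j'|\le Cn_Q\,r/\bar r .
\end{equation}
Thus $\|\chi\|_2^2\le Cn_Q$. Taylor's theorem, polynomial reproduction and $\sum_j|W_{ij}|\le C$ now give
\begin{equation}\label{eq:Delta}
\Delta(\chi)\le C\big(\sqrt{n_Q\log n}+n_Q\bar r^\beta\big).
\end{equation}

$\bullet$ {\bf Corrections.} Write $\pi_I(s)=\P(U\in I\mid S=s)$ and $\underline\pi_I=\inf_s\pi_I(s)$. Conditionally on all $(T_l,S_l)$, Bernstein's inequality and \eqref{eq:weights} give, for grid intervals $I$,
\begin{equation}\label{eq:corr}
\sum_j|\omega_j'|\one\{U_j\in I\}\le Cn_Q(r/\bar r)\sup_s\pi_I(s)+C\log n .
\end{equation}

$\bullet$ {\bf The donor graph.} For cells $Q\subset B$ and $Q'\subset B'$, define
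\[
K(Q,Q')=\P\big\{\tau(\sigma(X,\xi)+\zeta,\xi')\in Q'\big\},
\]
where $X$ is uniform on $Q$, $\zeta$ is uniform on $[-r,r]^d$, and all variables are independent. Cell boundaries have probability zero because $T$ has a density. So $K$ is a stochastic matrix. Its column sums are bounded, since the marginal densities are bounded:
\[
\sum_QK(Q,Q')\le\frac{\mu_2(Q'\times D^+)\,\sup_s\mu_1\big(B\times(s+[-r,r]^d)\big)}{b^k(2r)^d}\le C .
\]
In particular $\|K\|_{\rm op}\le C$. If $\underline\pi_I>0$, an unbiased estimate of $K$ is
\[
\hat K_I(Q,Q')=\sum_{i\in I_1}\sum_{j\in I_2}
\frac{\phi_1(T_i,S_i)\phi_2(T_j,S_j)\,\one\{T_i\in Q,\ T_j\in Q',\ \|S_i-S_j\|_\infty\le r,\ U_j\in I\}}{|I_1||I_2|\,b^k(2r)^d\,\pi_I(S_j)} .
\]
Only probes and donors contribute. By the window counts, $\bar W_{ij}\ge c/(nr^d)$ for every contributing pair. Therefore
\begin{equation}\label{eq:dom}
\sum_{j:\,T_j\in Q'}\omega_j\one\{U_j\in I\}\ge c\,nb^k\underline\pi_I\,\hat K_I(Q,Q').
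\end{equation}
We claim that, whenever $I$ is a grid interval with $nb^k\underline\pi_I\ge\log n$,
\begin{equation}\label{eq:spec}
\|\hat K_I-K\|_{\rm op}+\max_Q\Big|\sum_{Q'}\hat K_I(Q,Q')-1\Big|\le C\sqrt{\frac{\log n}{nb^k\underline\pi_I}} .
\end{equation}

To prove this, we use the matrix Bernstein inequality \citep[Theorem~1.6]{Tropp}. Let $Z_l$ be independent centered $d_1\times d_2$ matrices of norm at most $R_0$, and let $v$ bound the norms of $\sum\E Z_lZ_l^\top$ and $\sum\E Z_l^\top Z_l$. Then
\[
\P\Big\{\Big\|\sum_lZ_l\Big\|_{\rm op}\ge x\Big\}\le(d_1+d_2)\exp\Big\{-\frac{x^2/2}{v+R_0x/3}\Big\}.
\]

Now let $X_l$ be independent nonnegative matrices of polynomial size. Suppose that the entries of each sum to at most $R_0\le C/\log n$, and that $\sum\E X_l$ has row and column sums at most $C$. The row sums of $X_lX_l^\top$ are at most $R_0$ times those of $X_l$. The same holds for the transposes, so we may take $v=CR_0$. Hence $\|\sum(X_l-\E X_l)\|_{\rm op}\le C\sqrt{R_0\log n}$, except with probability smaller than any prescribed power of $n$. The scalar Bernstein inequality gives the same bound for the deviation of each row and column sum.

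Apply this first to the conditional expectation of $\hat K_I$ given the first half of the sample. It is a sum over $i\in I_1$, with $R_0=C/(nb^k)$ and mean $K$. Then condition on a first half for which the resulting bounds and the window counts hold. Apply it again to $\hat K_I$, viewed as a sum over $j\in I_2$, with $R_0=C/(nb^k\underline\pi_I)$. This proves \eqref{eq:spec}.

\subsection{Proof of Part (a)}

We work on the event where \eqref{eq:counts}--\eqref{eq:spec} hold and all response curves are balanced. The rest of the argument is deterministic.

Fix $(t_0,y_0)\in\cT\times\cY$, and let $g=g_{t_0,y_0}$ and $\tilde g\in\hat{\mathcal C}(t_0,y_0)$. Put
\[
f(t)=H(t,\tilde g(t)),\qquad M=\max_\cK f,\qquad A=M-\min_\cK f,\qquad J=[M-A,M].
\]
Members of $\mathcal G$ are $L$-Lipschitz, so $J$ lies within $R-1$ of $y_0$. In particular $A\le C$. By Assumption~\ref{as:smooth} and Gr\"onwall's inequality, the maps $H(t,\cdot)$ are uniformly bi-Lipschitz. Since $f(t_0)=g(0)$, it follows that $\|\tilde g-g\|_\cK\le CA$. It remains to show that $A\le C\epsilon_n\lambda^{\kappa-1}$, where $\lambda=\lambda(y_0)$ and $\kappa\in(0,1/2]$ is fixed.

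This is trivial if $\lambda\le1/n$, so assume $\lambda>1/n$. Then $|y_0|\le C\sqrt n$. Let $\Lambda\ge1$ be the smallest number such that
\[
\lambda\le p(u|0,s)\le\Lambda\lambda\qquad\text{for all $s$ and all $u\in\cY$ with $|u-y_0|\le R$}.
\]
Set $N_*=(k+1)\bar N$ and $\delta=c_0\Lambda^{-N_*-1}$, with a small constant $c_0$ chosen at the end. Assumption~\ref{as:tail} gives $\delta\ge c_\varepsilon\lambda^\varepsilon$ for every $\varepsilon>0$. In particular $\delta\ge r/\bar r$. We will show that the inequalities
\begin{equation}\label{eq:hyp}
\bar r^\beta\le\delta\lambda A,\qquad\log n\le2^{-k}\delta^{k+2}\lambda^2nA^{2+k/\gamma}
\end{equation}
cannot both hold.

This is enough. If the second fails, then $A\le C\epsilon_n\delta^{-k-2}\lambda^{-2\gamma/(2\gamma+k)}$. Suppose that the first fails. By the choice of $a$, we have $\bar r^\beta\le\epsilon_n^{1+\kappa_1}$ for some fixed $\kappa_1>0$, and so
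\[
A\le CA^{1/(1+\kappa_1)}\le C\epsilon_n(\delta\lambda)^{-1/(1+\kappa_1)}.
\]
In both cases, taking $\varepsilon$ small gives the required bound.

From now on assume \eqref{eq:hyp}. The constants $c,C$ below do not depend on $\lambda$, $\Lambda$, $c_0$, or the number $q$ introduced in Step~4. Let $b$ be the power of two in $(\delta A^{1/\gamma}/2,\ \delta A^{1/\gamma}]$, and put $V=\lambda nb^k$. For small $c_0$, \eqref{eq:hyp} implies
\begin{equation}\label{eq:cons}
\sqrt{nb^k\log n}\le\delta AV,\qquad\log n\le Cb\,\delta AV\le\delta AV,\qquad nb^k\ge\log n,\qquad\delta A\ge n^{-1/2}.
\end{equation}
Also $b\le Cc_0$, so $b$ is an admissible mesh.

\medskip
{\bf Step 1: $f$ is almost constant on cells.} The function $e=\tilde g-g$ has $C^\gamma$ norm at most $C$. On each box $B_j$, the interpolation inequality $\|\nabla e\|_\infty\le C\|e\|_\infty^{1-1/\gamma}\|e\|_{C^\gamma}^{1/\gamma}$ gives $|\nabla e|\le CA^{1-1/\gamma}$.

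For $t,t'\in B_j$, let $g^\dagger$ be the response curve through $(t,\tilde g(t))$. Then $|\nabla(g^\dagger-g)|\le L|g^\dagger-g|\le CA$. Since $\tilde g-g^\dagger$ vanishes at $t$,
\[
|f(t')-f(t)|\le C|\tilde g(t')-g^\dagger(t')|\le CA^{1-1/\gamma}|t'-t| .
\]
So within each box, $f$ changes by at most $C\delta A$ over distances of order $b$.

\medskip
{\bf Step 2: A comparison inequality.} Fix a step and a cell $Q\subset B$. We have $cb^k\le\P(T\in Q,S\in D)\le Lb^k$. By \eqref{eq:counts} and \eqref{eq:cons}, $n_Q\le Cnb^k$, and every interval $I\subseteq J$ satisfies
\begin{equation}\label{eq:probe}
cV|I|-C\delta AV\le\#\{\text{probes with }U_i\in I\}\le C\Lambda V|I|+C\delta AV .
\end{equation}

For $u\in J$, put $\Xi_l(u)=\one\{U_l\le u\}-\one\{U_l\le f(T_l)\}$. Both $\tilde g$ and the response curve with label $u$ are balanced. Hence, by \eqref{eq:Delta}, \eqref{eq:hyp} and \eqref{eq:cons},
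\[
\Big|\sum_l\chi_l\Xi_l(u)\Big|\le2\Delta(\chi)\le C\delta AV .
\]
Probes and donors have doses in $\cK$, so their $\Xi_l(u)$ vanish unless $U_l\in J$. Apply \eqref{eq:corr} to the smallest grid interval containing $J$. Since $r/\bar r\le\delta$, the weights $\omega'_j$ contribute at most $C\Lambda\delta AV$. We conclude that
\begin{equation}\label{eq:compare}
\Big|\sum_{\text{probes }i}\Xi_i(u)-\sum_j\omega_j\Xi_j(u)\Big|\le C\Lambda\delta AV\qquad\text{for all }u\in J.
\end{equation}

On at least half of $O^*$, either $f\le M-A/2$ or $f\ge M-A/2$. We treat the first case. The second is its mirror image, with $\min J$ in place of $M$, because \eqref{eq:compare} is two-sided.

\medskip
{\bf Step 3: A maximum principle.} Take $u=\max_{B'}f$ in \eqref{eq:compare}. All donors then have $\Xi_j(u)\ge0$. If $\min_Qf>u$, then by \eqref{eq:probe} the sum over probes is at most $-cV(\min_Qf-u)+C\delta AV$. Thus $\min_Qf\le u+C\Lambda\delta A$ in all cases. By Step~1,
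\[
\max_Bf\le\max_{B'}f+C\Lambda\delta A .
\]
Every chain ends in $B^*$. Hence there is a cell $Q_0\subset B^*$ with
\begin{equation}\label{eq:start}
\max_{Q_0}f\ge M-C\Lambda\delta A .
\end{equation}

\medskip
{\bf Step 4: High cells have few low donors.} Call a cell \emph{$\vartheta$-low} if $f\le M-\vartheta A$ throughout the cell. For $\vartheta\in[\delta,1/4]$, choose a grid interval $I\subset(M-\vartheta A,M]$ of length at least $\vartheta A/2$. Write $\hat K^\vartheta=\hat K_I$. Since $nb^k\underline\pi_I\ge\vartheta AV/2$, \eqref{eq:spec} and \eqref{eq:cons} give, for small $c_0$,
\begin{equation}\label{eq:close}
\|\hat K^\vartheta-K\|_{\rm op}\le C\sqrt b,\qquad\text{and all row sums of $\hat K^\vartheta$ lie in }[1/2,2].
\end{equation}

Suppose that $Q$ is not $\vartheta'$-low for some $\vartheta'\ge\delta$. Then $M-\min_Qf\le C\vartheta'A$ by Step~1. Take $u=M$ in \eqref{eq:compare}, so that all terms are nonnegative. By \eqref{eq:probe}, the sum over probes is at most $C\Lambda\vartheta'AV$. A donor in a $\vartheta$-low cell with $U_j\in I$ has $\Xi_j(M)=1$. Therefore \eqref{eq:dom} yields
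\begin{equation}\label{eq:leak}
\sum_{Q'\ \vartheta\text{-low}}\hat K^\vartheta(Q,Q')\le C\Lambda\vartheta'/\vartheta .
\end{equation}

Let $q\in(0,1)$, and set $\vartheta_l=\frac14(q/\Lambda)^{N_*-l}$ for $0\le l\le N_*$. If $c_0$ is small relative to $q^{N_*}$, then $\vartheta_0\ge\delta$, and by \eqref{eq:start} the cell $Q_0$ is not $\vartheta_0$-low.

Assign to each cell $Q\subset B^*$ a chain whose initial box contains it. For $h=1,\dots,k+1$, define a matrix $\hat P_h$ on the cells of $B^*$ as follows. Its row $Q$ is row $Q$ of the product of the matrices $\hat K^{\vartheta}$ along the chain assigned to $Q$, where the $j$th step uses $\vartheta=\vartheta_{(h-1)\bar N+j}$. Let $\nu_0$ be the unit row vector at $Q_0$, and let $\nu_h=\nu_{h-1}\hat P_h$.

Expand $\nu_{k+1}$ as a sum over sequences of cells. A sequence ending in a $\frac14$-low cell has a first step at which it enters a cell that is low for that step's threshold $\vartheta_l$. The preceding cell is not $\vartheta_{l-1}$-low, since the thresholds increase. There are at most $N_*$ steps, and row sums are at most $2$. So \eqref{eq:leak} gives
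\begin{equation}\label{eq:upper}
\nu_{k+1}\{\tfrac14\text{-low cells}\}\le Cq .
\end{equation}

\medskip
{\bf Step 5: The donor graph reaches the low cells.} Define $P$ in the same way as $\hat P_h$, with $K$ in place of each $\hat K^\vartheta$. There are finitely many chains and $\|K\|_{\rm op}\le C$. Hence \eqref{eq:close} gives
\[
\|\hat P_h-P\|_{\rm op}\le C\sqrt b\qquad\text{and}\qquad c\le\|\nu_h\|_1\le C .
\]

The row $P(Q,\cdot)$ is the law of the final cell of the recursion \eqref{eq:walk}, with uniform $\zeta_j\in[-r,r]^d$, when the position is redrawn uniformly within its cell before each step. Couple this with \eqref{eq:walk} started at the center of $Q$, with no redrawing and the same $\xi_j,\xi_j',\zeta_j$. The links are Lipschitz, so the two endpoints are within $Cb$ of each other. By Lemma~\ref{lem:chains}(iii), Step~1 and the case chosen in Step~2, for small $c_0$,
\[
P(Q,Q')\le Cb^k\quad\text{for all }Q,Q',\qquad\sum_{Q'\ \frac14\text{-low}}P(Q,Q')\ge c\quad\text{for all }Q .
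\]

By the first bound, the rows of $P$ have Euclidean norm at most $Cb^{k/2}$. Consequently,
\[
\|\nu_h\|_2\le Cb^{k/2}\|\nu_{h-1}\|_1+C\sqrt b\,\|\nu_{h-1}\|_2 .
\]
Starting from $\|\nu_0\|_2=1$, we obtain $\|\nu_k\|_2\le Cb^{k/2}$ after $k$ iterations. There are at most $b^{-k}$ cells, so
\[
\|\nu_{k+1}-\nu_kP\|_1\le b^{-k/2}\cdot C\sqrt b\,\|\nu_k\|_2\le C\sqrt b .
\]
The second bound on $P$ now gives
\begin{equation}\label{eq:lower}
\nu_{k+1}\{\tfrac14\text{-low cells}\}\ge c-C\sqrt b\ge c-C\sqrt{c_0}.
\end{equation}
Choose first $q$ and then $c_0$ small. Then \eqref{eq:upper} contradicts \eqref{eq:lower}. So \eqref{eq:hyp} is impossible, and (a) is proved.

\subsection{Proof of Part (b)}

Let $\bar g=n_\cT^{-1}\sum_{i:T_i\in\cT}g_{T_i,Y_i}$. By Theorem~\ref{thm:cover}, $\bar g\in\hat{\mathcal A}$ with probability at least $1-\alpha$. Accessibility gives $\P(T\in\cT)\ge c$, so $n/n_\cT=O_P(1)$. By Assumption~\ref{as:tail} with $\varepsilon=\kappa/2$,
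\[
\E\lambda(Y)^{\kappa-1}\le C\int_\cY\lambda(y)^{\kappa/2}\,dy<\infty .
\]
Part (a) and Markov's inequality give $\sup_{\tilde m\in\hat{\mathcal A}}\|\tilde m-\bar g\|_\cT=O_P(\epsilon_n)$. The differences $\tilde m-\bar g$ have bounded $C^\gamma$ norms. Interpolation on each box of $\cT$ thus bounds their gradients by $O_P(\epsilon_n^{1-1/\gamma})$.

Given which units have $T_i\in\cT$, the function $\bar g$ is an average of i.i.d.\ functions with mean $m$, by \eqref{eq:m}. Their values at $0$ have bounded variance, and their gradients are uniformly bounded and uniformly H\"older continuous. Apply Chebyshev's inequality at $0$, and Hoeffding's inequality to the gradients on a grid of polynomial size. This gives
\[
\|\bar g-m\|_\cT+\|\nabla\bar g-\theta\|_\cT=O_P\big(\sqrt{\log n/n}\big).
\]
Since $\sqrt{\log n/n}\ll n^{-1/2}\log n\ll\epsilon_n$, all claims in (b) follow.

\subsection{Proof of Part (c)}

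This is the classical construction. Let $h=(\log n/n)^{1/(2\gamma+k)}$, and let $\psi\ne0$ be smooth with compact support. Take $m_0=0$ and $m_j(t)=c_1h^\gamma\psi((t-x_j)/h)$ for $j=1,\dots,N_h$, with disjoint supports in $\cT$ and $N_h\asymp h^{-k}$.

For small $c_1$, these Gaussian models satisfy Assumptions~\ref{as:id}--\ref{as:tail} with a common $\lambda$. In supremum norm, the functions are $ch^\gamma$ apart and their gradients are $ch^{\gamma-1}$ apart. The Kullback--Leibler divergence of each sample law from that of $m_0$ is
\[
\tfrac n2\,\E m_j(T)^2\le Cc_1^2\log n\le\tfrac1{10}\log N_h .
\]
Fano's inequality \citep[Chapter~2]{Tsy} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:lie}}\label{app:lie}

\subsection{Proof of Part (a)}

We use the Chow--Rashevskii theorem in the following form \citep[Section~3.2]{ABB}. Suppose that a family of smooth vector fields is bracket generating on a connected manifold. Then, for any points $z_0$ and $z^*$, there are fields $X_1,\dots,X_{N'}$ in the family and real times $\bar h$ such that
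\[
h\mapsto e^{h_{N'}X_{N'}}\circ\dots\circ e^{h_1X_1}(z_0)
\]
equals $z^*$ and has full rank at $h=\bar h$. Indeed, the proof of that theorem supplies a composition of full rank ending at some point. Its conclusion supplies further flows from that point to $z^*$, and these are local diffeomorphisms.

Fix an interior point $t^*$ of $\cT$, and let $t\in\cT$. Choose $z_0,z^*\in\cM$ with $\Gamma(z_0)=t$ and $\Gamma(z^*)=t^*$. By inserting zero fields, we may assume that $N'=2N$, that the odd fields preserve $\Gamma$, and that the even fields preserve $s$. Let $z_l(h)$ be the point reached after $l$ flows. Write $z_{2j}(\bar h)=(s_j,e_j)$ and $t_j=\Gamma(s_j,e_j)$.

Near $z_{2j-1}(\bar h)$, complete $\Gamma$ to a coordinate system $(\Gamma,\xi)$ in which $\xi$ vanishes at that point. Let $\sigma_j(x,\xi)$ be the $s$ component of the point with coordinates $(x,\xi)$. Let $\tau_j(w,\xi')=\Gamma(w,e_j+\xi')$. The density of $(S,E)$ is locally bounded below, so these are links from $t_{j-1}$ to $s_j$ and from $s_j$ to $t_j$.

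For $h$ near $\bar h$, let $\xi_j(h)$ be the $\xi$ coordinate of $z_{2j-1}(h)$, and let $e_j+\xi_j'(h)$ be the shock component of $z_{2j}(h)$. By induction, these parameters give $x_j=\Gamma(z_{2j}(h))$. The map $h\mapsto\Gamma(z_{2N}(h))$ has rank $k$ and factors through the link parameters. Hence the chain is regular.

\subsection{Proof of Part (b)}

If $\dim\cL(z)=d+\ell$, the same holds on a small ball, and (a) applies to that ball. On its closure the density of $(S,E)$ is bounded, and both $s$ and $\Gamma$ are submersions. The marginal densities are therefore bounded as well, and Assumption~\ref{as:design} holds for large enough $L$.

Otherwise $\cL$ is an involutive distribution of constant dimension less than $d+\ell$ near $z$. Frobenius' theorem gives a smooth function $\Phi$ near $z$, with $d\Phi(z)\ne0$, that is annihilated by $\cL$. The kernels of $ds$ and $d\Gamma$ are contained in $\cL$. So $\Phi$ is locally constant on the fibers of both submersions, and near $z$,
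\[
\Phi(s,e)=f(\Gamma(s,e))=\eta(s)
\]
for smooth $f$ and $\eta$ with $\nabla f(\Gamma(z))\ne0$. Extend $f$ and $\eta$ by smooth cutoffs. On every sufficiently small ball around $z$, the two models \eqref{eq:two} then have the same observed law and different values of $\theta(\Gamma(z))$. \qed

\end{document}
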